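\documentclass[a4paper,11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\DeclareMathOperator{\OPT}{OPT}
\DeclareMathOperator{\nv}{NV}
\DeclareMathOperator{\ev}{EV}
\DeclareMathOperator{\ce}{CE}
\DeclareMathOperator{\lpoa}{LPoA}
\newcommand{\E}{\mathbb{E}}
\newcommand{\lnv}{\overline{\nv}}

\title{Perturbed diversity-seeking swap games:\\ a constant long-run price of anarchy for variety on regular graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the swap games of Li, Narayanan, Opatrny and Xu, agents of $t$ types seek diverse neighborhoods, yet the price of anarchy for neighborhood variety can approach $t$ even on regular graphs. They ask what happens under perturbed swap rules. For types of equal size, we compare the optimal variety with the time-averaged expected variety from the worst initial assignment.

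Under the log-linear rule this ratio is at most $6$ on every regular graph, at every noise level, for a class of utility functions that contains all three of theirs. The bound improves to $8/3$ asymptotically when $t$ is large and the degree is much larger than $t$, and $8/3$ is tight in the zero-noise limit. We also find the tight constant for every rational ratio of maximum to minimum degree. If binary or variety-seeking agents keep the original swap rule but make uniformly random mistakes, the ratio is at most $4$ on regular graphs, however rare the mistakes are and however the improving swaps are ordered.

Perturbation has limits. If variety-seeking agents must consent separately, the worst ratio on regular graphs of degree at least $t$ has order $\sqrt t$, with the lower bound attained at zero noise. For evenness, the worst ratio can still approach $t$.
\end{abstract}

\section{Introduction}

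Schelling \cite{schelling} observed that the composition of a city can differ greatly from what any of its residents wants. Schelling games study this gap by placing strategic agents of several types on a graph. In a swap game, two agents trade places when both profit from the trade.

Li, Narayanan, Opatrny and Xu \cite{LNOX} asked whether agents who want diversity obtain it. They considered a binary utility $U_b$, a difference-seeking utility $U_\#$ and a variety-seeking utility $U_\tau$. All three nearly eliminate segregation, but the answer for stronger measures was negative. With $t$ types, the price of anarchy for \emph{neighborhood variety}, the average number of other types that an agent sees, can approach $t$. So there are equilibria in which a typical agent sees one other type although it could see all of them, even when variety is exactly what the agents want. At the end of their paper, Li et al.\ ask about other swap rules, namely the perturbed and boundedly rational models of Young \cite{young} and Zhang \cite{zhang}.

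These models are best known for a pessimistic conclusion. A random swap mixes the population a little, but when noise is rare the agents have time to undo its effect, and the long-run outcome is segregation. We show that diversity-seeking agents behave differently. Under the two standard perturbations, and for the utilities specified below, a constant fraction of the optimal variety is reached on every regular graph, however weak the noise is. For the log-linear rule we determine this fraction exactly for many types and large degrees.

\subsection{Our results}

Throughout, all types have the same number of agents. The graph has $n$ vertices, minimum degree $\delta$ and maximum degree at most $\rho\delta$. The \emph{long-run price of anarchy} (LPoA) compares the optimum with the time-averaged expected value of a measure. It is taken in the worst case over initial assignments and noise levels, including the zero-noise limit of the rule. In our model adjacent agents do not swap at random; only the lower bounds on LPoA use this. Put
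\[
c(\rho)=\frac{2(1+\rho)^2}{1+2\rho},\qquad\text{so that}\qquad c(1)=\frac83 .
\]

(1) Under the log-linear rule, the LPoA for variety is at most $1+5\rho$, and at most $(1+o(1))\,c(\rho)$ when $\rho$ is fixed, $t\to\infty$ and $\delta/t\to\infty$ (Theorem~\ref{thm:main}). This holds for every \emph{admissible} utility, meaning that no agent values a location more than an agent whose type is absent from its neighborhood. For every rational $\rho$, the constant $c(\rho)$ is tight for $U_\#$ and $U_\tau$ (Corollary~\ref{cor:tight}). For $U_\tau$ tightness is shown at zero noise. For $U_\#$ it also holds for the stationary distribution at small positive noise.

(2) Let agents play the original game under $U_b$ or $U_\tau$, interrupted by uniformly random mistakes. Then the LPoA for variety is at most $1+3\rho$, even if an adversary performs any number of improving swaps between two mistakes (Theorem~\ref{thm:mistakes}). Here and in (1), the guarantees hold up to $\varepsilon$ times the optimum already for the average over the first $n/\varepsilon$ rounds.

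(3) Suppose that each agent consents separately, by a log-linear choice. On regular graphs $U_\#$ still has constant LPoA. Under $U_\tau$, the LPoA on regular graphs with $\delta\ge t$ is $O(\sqrt t)$ for large $t$, and this order is attained at zero noise for infinitely many $t$ (Theorem~\ref{thm:consent}). Agents who want variety can thus end up with much less of it than agents who only want to differ from their neighbors.

(4) Evenness is not restored. For $U_\#$, $U_\tau$ and even $t\ge4$, its LPoA approaches $t$ on some regular graphs of large degree under each of our rules. Under the log-linear rule with an admissible utility, however, it is at most $3$ on regular graphs with $t\ge3\delta$ (Theorem~\ref{thm:even}). On cycles, cylinders and tori, that rule is asymptotically optimal for both measures as $t\to\infty$.

\subsection{Related work}

Schelling games were introduced by Chauhan et al.\ \cite{chauhan}, and Agarwal et al.\ \cite{agarwal} studied the integration of their swap equilibria. The utilities and measures used here are those of \cite{LNOX}, where the games are shown to be potential games and the bound $t$ is shown to be asymptotically tight. Narayanan et al.\ \cite{jump} proved that variety-seeking jump games with types of equal size also have price of anarchy $\Theta(t)$. We know of no earlier bound on variety in perturbed versions of these games.

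Random mistakes as a means of selecting equilibria go back to Kandori, Mailath and Rob \cite{kmr} and Young \cite{young93}, and log-linear dynamics to Blume \cite{blume}. Young \cite{young} and Zhang \cite{zhang} applied such perturbations to Schelling's model with two types. In Zhang's model segregation prevails although everyone prefers a mixed neighborhood; see also B{\o}g \cite{bog}. Our log-linear rule is Zhang's. Bergin and Lipman \cite{bergin} showed that long-run predictions can depend on the form of the noise, which is one reason why we treat several rules.

Several notions measure the efficiency of dynamics. Ours combines the stationary expected welfare of Auletta et al.\ \cite{auletta} with the price of sinking of Goemans et al.\ \cite{sinking}. The price of stochastic anarchy of Chung et al.\ \cite{chung} differs in that it uses the worst stochastically stable state instead of an expectation.

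Liu et al.\ \cite{liu} showed that reversible Markov chains can have good local statistics long before they mix. Our results are in the same spirit, but our processes need not be reversible or even Markovian, so we use a direct drift argument. Hayes \cite{hayes} studied the number of colors in a neighborhood under Glauber dynamics with more colors than the maximum degree. Our tight constant arises in the opposite range, with color classes of fixed size.

\subsection{Organization of paper}

Section~\ref{sec:prelim} defines the model. Section~\ref{sec:clean} identifies swaps that agents do not resist and counts those that increase variety. Section~\ref{sec:eff} proves the main theorems, and Section~\ref{sec:special} applies them to low-degree graphs. Section~\ref{sec:concl} states what remains open.

\section{Preliminaries}\label{sec:prelim}

Let $G=(V,E)$ be a connected graph on $n\ge3$ vertices, with minimum degree $\delta$ and maximum degree $\Delta\le\rho\delta$. For regular graphs we take $\rho=1$. We write $N(v)$ for the set of neighbors of $v$ and $d_v$ for its degree. There are $t\ge2$ types, each with $k=n/t$ agents.

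An \emph{assignment} $L$ puts one agent on each vertex; we do not distinguish agents of the same type. Let $\tau(v)$ be the type at $v$, and let $\Pi_v(i)$ be the number of neighbors of $v$ of type $i$. Put
\[
T(v)=\{i:\Pi_v(i)>0\},\qquad S(v)=T(v)\cup\{\tau(v)\},\qquad s(v)=|S(v)|-1 .
\]
The agent at $v$ is \emph{settled} if $\tau(v)\notin T(v)$. An assignment is \emph{proper} if all agents are settled.

\subsection{Utility functions and diversity measures}

A utility function gives the value $U(i,\Pi)$ of a neighborhood $\Pi$ to an agent of type $i$. The three functions of \cite{LNOX} are the following.
\begin{itemize}
\item $U_b$ is $1$ if some neighbor has a type other than $i$, and $0$ otherwise.
\item $U_\#$ is the number of neighbors whose type is not $i$.
\item $U_\tau$ is the number of types other than $i$ among the neighbors.
\end{itemize}
We call $U$ \emph{admissible} if $U(j,\Pi)\ge U(i,\Pi)$ for all $i$ whenever $\Pi(j)=0$. The three functions above and their nonnegative combinations are admissible. So is $F(\Pi+e_i)$ for every symmetric concave $F$, where $e_i$ is the $i$th unit vector. Indeed, if $\Pi(j)=0$, then $\Pi+e_j$ is a convex combination of two permutations of $\Pi+e_i$. This covers the Shannon and Gini--Simpson indices of the closed neighborhood.

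Let $\ce(L)$ be the number of edges whose ends have different types. \emph{Neighborhood variety} and \emph{evenness} are
\[
\nv(L)=\frac1n\sum_v s(v),\qquad \ev(L)=\Big(\sum_v\|\Pi_v\|_2^2\Big)^{-1}.
\]
Let $\OPT=\max_L\nv(L)$. In a uniformly random assignment, a given type other than $\tau(v)$ is missing from $N(v)$ with probability at most $(1-1/t)^\delta$. Hence
\begin{equation}\label{eq:opt}
(t-1)(1-e^{-\delta/t})\le\OPT\le\min\{t-1,\Delta\}.
\end{equation}

\subsection{Perturbed swap rules}

For vertices $a,w$, let $g_a$ and $g_w$ be the gains in utility of the agents now at $a$ and $w$ if they swap. A \emph{move} of the original game is a swap between different types with $g_a,g_w>0$.

The pair $(a,w)$ is \emph{eligible} if $a$ and $w$ are non-adjacent and have different types. It is \emph{clean} if
\[
\tau(w)\notin S(a)\qquad\text{and}\qquad\tau(a)\notin S(w).
\]
A clean pair is eligible, and both of its agents are settled after they swap.

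A process $L_0,L_1,\dots$ runs in rounds. Each round draws $(a,w)$ uniformly from $V\times V$, independently of the past. An ineligible pair does not swap. For $0\le\beta<\infty$ let $\lambda_\beta(z)=1/(1+e^{-\beta z})$. The zero-noise limit $\lambda_\infty(z)$ is $1$, $1/2$ or $0$ according as $z$ is positive, zero or negative. We consider three rules.
\begin{itemize}
\item \emph{Log-linear rule.} An eligible pair swaps with probability $\lambda_\beta(g_a+g_w)$. Using the sum allows one agent to compensate the other.
\item \emph{Consent rule.} An eligible pair swaps with probability $\lambda_\beta(g_a)\lambda_\beta(g_w)$.
\item \emph{Mistakes.} The drawn pair may swap by mistake. An adversary who knows the past then ends the round with any sequence of moves, possibly empty. With \emph{uniform mistakes}, every eligible pair that is drawn swaps. With \emph{$\zeta$-mistakes}, where $0\le\zeta\le1$, a clean pair always swaps, and any other eligible pair swaps with a probability in $[0,\zeta]$ chosen by the adversary.
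\end{itemize}
The third rule covers arbitrarily rare mistakes, since the game may reach an equilibrium within each round.

\subsection{Long-run price of anarchy}

For a measure $\mu$, let
\[
\overline\mu=\liminf_{M\to\infty}\frac1M\sum_{r<M}\E\,\mu(L_r),
\qquad
\lpoa(\mu,U,G)=\frac{\max_L\mu(L)}{\inf\overline\mu}.
\]
The rule will be clear from the context. The infimum is over $L_0$, and over $\beta\in[0,\infty]$ or the choices of the adversary. A lower bound on $\overline\mu$ that is valid for all $L_0$ also bounds the expectation of $\mu$ under every stationary distribution.

\begin{lemma}\label{lem:drift}
Let $\Phi$ be a function on assignments with $0\le\Phi\le n\OPT$, and let $\kappa\ge1$. Suppose that in every round, conditional on the past, the expected value of $\Phi(L_{r+1})-\Phi(L_r)$ is at least $\kappa(x^*-\nv(L_r))$. Then for every $M\ge1$,
\[
\frac1M\sum_{r<M}\E\,\nv(L_r)\ge x^*-\frac nM\OPT .
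\]
In particular, $\lnv\ge x^*$.
\end{lemma}

\begin{proof}
Take expectations and sum over $r<M$. The total increase of $\Phi$ is at most $n\OPT$. Divide by $\kappa M$.
\end{proof}

\section{Clean swaps}\label{sec:clean}

We first relate clean pairs to incentives. Let $(a,w)$ be eligible, with $\tau(a)=i$ and $\tau(w)=j$. The swap leaves $\Pi_a$ and $\Pi_w$ unchanged. Writing $[\,\cdot\,]$ for an indicator, we obtain
\begin{align}
g_a+g_w&=\Pi_a(i)+\Pi_w(j)-\Pi_w(i)-\Pi_a(j)&&\text{under }U_\#,\label{eq:sharp}\\
g_a+g_w&=[i\in T(a)]+[j\in T(w)]-[i\in T(w)]-[j\in T(a)]&&\text{under }U_\tau.\label{eq:tau}
\end{align}
Part (3) of the next lemma is contained in \cite[Section 3]{LNOX}; we include its short proof.

\begin{lemma}\label{lem:incentive}
(1) If $U$ is admissible, every clean pair has $g_a+g_w\ge0$.

(2) A clean pair has $g_a,g_w\ge0$ under $U_b$, under $U_\#$ if $G$ is regular, and under $U_\tau$ if $|T(a)|=|T(w)|$.

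(3) Under $U_b$ or $U_\tau$, every move swaps a clean pair of unsettled agents.
\end{lemma}

\begin{proof}
(1) We have $U(j,\Pi_a)\ge U(i,\Pi_a)$ and $U(i,\Pi_w)\ge U(j,\Pi_w)$. Add the two inequalities.

(2) The agent leaving $a$ obtains $1$, $\delta$ or $|T(w)|$, respectively. Before the swap it had at most $1$, $\delta$ or $|T(a)|$. The other agent is symmetric.

(3) Under $U_b$ both agents must have utility $0$, so each has only neighbors of its own type, and the claim follows. Under $U_\tau$, swapping adjacent agents leaves $S(a)$ and $S(w)$ unchanged, so $g_a+g_w=0$. A move therefore involves an eligible pair. It has $g_a+g_w\ge2$, and the claim follows from \eqref{eq:tau}.
\end{proof}

\begin{lemma}\label{lem:proper}
Consider the log-linear rule or the consent rule.

(1) Let $U\in\{U_\#,U_\tau\}$ and $\beta=\infty$. In a proper assignment only clean pairs can swap, so the assignment stays proper.

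(2) Let $U=U_\#$ and $n>2\Delta$, and suppose that a proper assignment exists. For finite $\beta$ the stationary distribution is unique. As $\beta\to\infty$ it tends to the uniform distribution on proper assignments.
\end{lemma}

\begin{proof}
(1) By \eqref{eq:sharp} and \eqref{eq:tau}, an eligible pair that is not clean has $g_a+g_w<0$, so both rules reject it. A clean swap creates no monochromatic edge.

(2) As $n>2\Delta$, any two adjacent vertices have a common non-neighbor. So the complement of $G$ is connected, transpositions of non-adjacent vertices generate all permutations, and the chain is irreducible. The right side of \eqref{eq:sharp} is the change in $\ce$, and $\lambda_\beta(z)/\lambda_\beta(-z)=e^{\beta z}$. Hence both rules satisfy detailed balance with the weights $e^{\beta\ce(L)}$. The maximizers of $\ce$ are the proper assignments.
\end{proof}

Call a triple $(u,a,w)$ with $u\in N(a)$ \emph{fresh} if $\tau(w)\notin S(u)\cup S(a)$. Call it \emph{useful} if it is fresh and $(a,w)$ is clean. In either case, swapping $a$ and $w$ gives $u$ a neighbor of a new type. Let $\Gamma'$ and $\Gamma$ be the numbers of fresh and useful triples. From now on, $x$ denotes the variety of the current assignment.

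\begin{lemma}\label{lem:three}
In every assignment,
\[
\Gamma'\ge\frac{\delta n^2}{t}\big(t-1-(1+\rho)x\big),\qquad
\Gamma\ge\frac{\delta n^2}{t}\big(t-1-(1+2\rho)x\big).
\]
\end{lemma}

\begin{proof}
Choose $u$ and $w$ independently and uniformly from $V$, and choose $a$ uniformly from $N(u)$. Each triple has probability at most $1/(\delta n^2)$, and each vertex equals $a$ with probability at most $\rho/n$.

Both $S(u)$ and $S(a)$ contain $\tau(a)$, so their union has at most $1+s(u)+s(a)$ elements. Hence the triple fails to be fresh with probability at most $(1+x+\rho x)/t$. A fresh triple has $\tau(a)\ne\tau(w)$, so it fails to be useful only if $\tau(a)\in S(w)\setminus\{\tau(w)\}$. Each type equals $\tau(a)$ with probability at most $\rho/t$, so this event has probability at most $\rho x/t$.
\end{proof}

On regular graphs, Lemma~\ref{lem:three} provides useful triples until the variety is about $t/3$. The correct threshold is about $3t/8$. To reach it, we examine the four possible swaps between two edges at once.

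\begin{lemma}\label{lem:key}
In every assignment,
\[
\Gamma\ge\frac{\delta n^2}{t}\Big(\frac{t}{c(\rho)}-1-x\Big).
\]
\end{lemma}

\begin{proof}
A \emph{block} is an edge or a single vertex, regarded as a subset of $V$. Give the edge $uv$ the weight $y_{uv}=1/\max\{d_u,d_v\}\le1/\delta$. The edges at a vertex have total weight at most $1$. Give each singleton the remainder, so that the blocks containing any given vertex have total weight exactly $1$.

Let $\nu$ be the total weight of the edges. Then
\[
n=\sum_{uv\in E}\Big(\frac1{d_u}+\frac1{d_v}\Big)\le(1+\rho)\nu .
\]
Summing over all blocks $P$, we therefore have
\begin{equation}\label{eq:weights}
\sum_P y_P|P|=n,\qquad \sum_P y_P=n-\nu\le\frac{\rho n}{1+\rho}.
\end{equation}

For a block $P$ and vertices $u\in P$ and $w\in V$, call $(P,u,w)$ a \emph{mark} if
\begin{itemize}
\item $\tau(w)\in S(u)$, or
\item $P=\{u,a\}$ is an edge and $(u,a,w)$ is useful.
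\end{itemize}
For blocks $P,Q$, let $m(P,Q)$ count the marks $(P,u,w)$ with $w\in Q$. Exactly $kn(x+1)$ ordered pairs $(u,w)$ satisfy $\tau(w)\in S(u)$. Consequently
\begin{equation}\label{eq:marks}
\sum_{P,Q}y_Py_Q\,m(P,Q)\le\frac{n^2(x+1)}t+\frac\Gamma\delta .
\end{equation}

\textbf{Claim.} For all blocks $P,Q$, not necessarily disjoint, $m(P,Q)+m(Q,P)\ge|P||Q|-1$.

View $P\times Q$ as a table. Its cell $(a,w)$ holds those of $(P,a,w)$ and $(Q,w,a)$ that are marks, the first counted in $m(P,Q)$ and the second in $m(Q,P)$. The claim is clear if at most one cell is empty.

If the cell $(a,w)$ is empty, then $(a,w)$ is clean. If moreover $P=\{a,u\}$ is an edge, then either $\tau(w)\in S(u)$ or $(u,a,w)$ is useful, so $(P,u,w)$ is a mark. Likewise, if $Q=\{w,b\}$ is an edge, then $(Q,b,a)$ is a mark. Thus two empty cells cannot share a row or a column. If there are two, the table is $2\times2$ and we may write them as $(a,w)$ and $(u,b)$. They produce the four marks
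\[
(P,u,w),\qquad(Q,b,a),\qquad(P,a,b),\qquad(Q,w,u).
\]
This proves the claim.

Multiply the claim by $y_Py_Q$ and sum. By \eqref{eq:weights} and \eqref{eq:marks},
\[
2\Big(\frac{n^2(x+1)}t+\frac\Gamma\delta\Big)\ge n^2-\Big(\frac{\rho n}{1+\rho}\Big)^2=\frac{2n^2}{c(\rho)} .\qedhere
\]
\end{proof}

Useful triples give a gain proportional to the degree. The expected loss in a round, by contrast, has a bound that does not depend on the degree.

\begin{lemma}\label{lem:round}
Consider the log-linear rule or the consent rule, and let $p(a,w)$ be the probability that $(a,w)$ swaps when drawn. The expected increase of $n\nv$ in one round is at least
\[
\frac2{n^2}\sum_{(u,a,w)\ \mathrm{useful}}p(a,w)\;-\;2x .
\]
\end{lemma}

\begin{proof}
The quantity $n\nv$ counts the pairs $(u,i)$ with $i\in T(u)\setminus\{\tau(u)\}$. Each unordered pair $\{a,w\}$ of distinct vertices is drawn with probability $2/n^2$. If it swaps, every useful triple $(u,a,w)$ creates the new pair $(u,\tau(w))$, and every useful triple $(u,w,a)$ creates $(u,\tau(a))$. These pairs are distinct, which gives the first term.

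For each of the $nx$ pairs $(u,i)$ now counted, fix a neighbor $v$ of $u$ of type $i$. The pair can be lost only if $v$ is drawn with a vertex of another type, or $u$ is drawn with a vertex of type $i$. The probability of this is at most $2(n-k)/n^2+2k/n^2=2/n$.
\end{proof}

\section{Efficiency in the long run}\label{sec:eff}

\subsection{The log-linear rule}

The upper bound needs only one property of the rule: a clean pair, once drawn, swaps with probability at least some $\eta>0$. By Lemma~\ref{lem:incentive}, this holds for all $\beta\in[0,\infty]$ in two cases.
\begin{itemize}
\item[(A)] The log-linear rule with an admissible utility. Here $\eta=1/2$.
\item[(B)] The consent rule with $U_b$, or with $U_\#$ on a regular graph. Here $\eta=1/4$.
\end{itemize}

\begin{theorem}\label{thm:main}
In cases (A) and (B), for every initial assignment and every $\beta\in[0,\infty]$,
\[
\lnv\ge\max\left\{\frac{t-1}{1+2\rho+t/(\eta\delta)},\ \ \frac{t/c(\rho)-1}{1+t/(\eta\delta)}\right\}.
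\]
The same bound, less $(n/M)\OPT$, holds for the average expected variety over the first $M$ rounds. In particular, $\lpoa(\nv,U,G)$ is at most $1+5\rho$ in case (A), and at most $1+8\rho$ in case (B).
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:round}, the expected increase of $n\nv$ is at least $2\eta\Gamma/n^2-2x$. By Lemmas~\ref{lem:three} and~\ref{lem:key}, this is at least each of
\[
\frac{2\eta\delta}t\Big(t-1-\Big(1+2\rho+\frac t{\eta\delta}\Big)x\Big)
\qquad\text{and}\qquad
\frac{2\eta\delta}t\Big(\frac t{c(\rho)}-1-\Big(1+\frac t{\eta\delta}\Big)x\Big).
\]
In both expressions the coefficient of $-x$ is at least $2$, so Lemma~\ref{lem:drift} applies.

By \eqref{eq:opt} and $\Delta\ge2$, we have $t\OPT/(t-1)\le\Delta+1\le3\rho\delta/2$. The first bound therefore gives $\lpoa\le1+2\rho+3\rho/(2\eta)$.
\end{proof}

We next show that the second bound is nearly exact. The construction uses the fixed sizes of the types. Some vertices have nested sets of possible types, and they use up all agents of those types.

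\begin{theorem}\label{thm:construction}
Let $\rho\ge1$ be rational, let $p$ and $\rho p$ be positive even integers, and let $t=(1+\rho)p$. For every sufficiently large multiple $\delta$ of $p$, there is a connected graph $G$ with minimum degree $\delta$ and maximum degree at most $\rho\delta$ such that

(1) $G$ has a proper assignment;

(2) every proper assignment $L$ on $G$ has $\nv(L)\le t/c(\rho)+2$.
\end{theorem}

\begin{proof}
Put $q=tp$, and put $\ell_j=\rho p+j-1$ for $1\le j\le p$. The \emph{core} has vertex set $\mathbb Z_{t\delta}$, and two core vertices are adjacent if their circular distance is between $1$ and $t-1$. Let $C_1,\dots,C_t$ be its residue classes modulo $t$, each of size $\delta$. For $1\le j\le p$, add a set $R_j$ of $q\delta$ vertices and a set $Q_j$ of $\rho q\delta$ vertices. Then $n=t(q+1)\delta$ and $k=(q+1)\delta$.

Add the following edges. In each step, hand out the vertices of the target set cyclically, so that their loads differ by at most one.
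\begin{itemize}
\item Each vertex of $R_j$ gets one neighbor in every $C_i$ with $i<j$ or $i>p$. These are $\ell_j$ neighbors.
\item Each vertex of $Q_j$ gets $\ell_j$ neighbors in $C_j$.
\item Each vertex of $Q_j$ gets $\delta-\ell_j$ neighbors in $R_j$.
\end{itemize}
The graph is connected, and the vertices of $Q_j$ have degree $\delta$. A vertex of $R_j$ has $\rho(\delta-\ell_j)$ neighbors in $Q_j$, rounded up or down. This number lies between the integers $\delta-\ell_j$ and $\rho\delta-\ell_j$, so the degree of the vertex lies in $[\delta,\rho\delta]$.

So far, every vertex of $C_i$ has degree
\[
D_i=\begin{cases}2(t-1)+(p-i)q+\rho q\ell_i,& i\le p,\\ 2(t-1)+pq,& i>p.\end{cases}
\]
These numbers do not depend on $\delta$, and we take $\delta$ larger than all of them. For odd $i$, the difference $D_{i+1}-D_i$ is $0$ or $(\rho-1)q$, because $p$ is even. The non-edges between $C_i$ and $C_{i+1}$ form a $(\delta-2)$-regular bipartite graph, which decomposes into perfect matchings. For each odd $i$, add $\delta-D_i$ of these matchings. Every core vertex now has degree $\delta$ or $\delta+(\rho-1)q\le\rho\delta$. This completes $G$.

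(1) Put type $i$ on $C_i$ and type $j$ on $R_j$. The remaining agents have types larger than $p$; put them on the sets $Q_j$ in any way. This assignment is proper.

(2) Let $L$ be proper. Any $t$ consecutive core vertices form a clique, so the types on the core are periodic with period $t$. Rename them so that $C_i$ has type $i$. Each type then has $q\delta$ agents outside the core, and a vertex of $R_j$ must have a type in $\{j,\dots,p\}$. Hence $R_p$ holds all remaining agents of type $p$. By downward induction, $R_j$ holds all remaining agents of type $j$.

It follows that $s(v)=1$ on $Q_j$. The sets $Q_j$ hold only types larger than $p$, so $s(v)=\ell_j$ on $R_j$. The core contributes at most $t/(q+1)\le1$ to the average. Therefore
\[
\nv(L)\le\frac1t\sum_{j=1}^p\ell_j+2\le\frac{(\rho+1/2)p^2}{t}+2=\frac t{c(\rho)}+2 .\qedhere
\]
\end{proof}

\begin{corollary}\label{cor:tight}
Consider the log-linear rule with $U\in\{U_\#,U_\tau\}$. Let $\rho,t,\delta$ be as in Theorem~\ref{thm:construction}. Taking the supremum over graphs with minimum degree $\delta$ and maximum degree at most $\rho\delta$,
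\[
\frac{(t-1)(1-e^{-\delta/t})}{t/c(\rho)+2}\ \le\ \sup_G\,\lpoa(\nv,U,G)\ \le\ \frac{(t-1)(1+2t/\delta)}{t/c(\rho)-1}.
\]
Both sides tend to $c(\rho)$ as $t\to\infty$ and $\delta/t\to\infty$. On regular graphs the limit is $8/3$. For $U_\#$, the lower bound also holds for the unique stationary distribution in the limit $\beta\to\infty$.
\end{corollary}

\begin{proof}
We have $t\ge2(1+\rho)>c(\rho)$, so the upper bound follows from Theorem~\ref{thm:main}. For the lower bound, start from a proper assignment on the graph of Theorem~\ref{thm:construction}, take $\beta=\infty$, and use Lemma~\ref{lem:proper}(1) and \eqref{eq:opt}. This graph has $n>2\Delta$, so Lemma~\ref{lem:proper}(2) gives the last statement.
\end{proof}

\subsection{Rare mistakes}

One mistake can unsettle many agents and start a long sequence of moves, and these moves may destroy more variety than the mistake created. Variety itself is thus no longer a suitable potential. We count only the variety supplied by settled agents. Let
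\[
\Psi(L)=\big|\{(u,i): u\text{ has a settled neighbor of type }i\}\big| .
\]
A settled neighbor of $u$ has a type other than $\tau(u)$, so $\Psi\le n\nv$.

\begin{lemma}\label{lem:monotone}
Under $U_b$ or $U_\tau$, no move decreases $\Psi$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:incentive}(3), a settled agent does not take part in a move. The swapped pair is clean, so no agent acquires a neighbor of its own type. Hence every settled agent stays in place and remains settled.
\end{proof}

\begin{theorem}\label{thm:mistakes}
Let $U\in\{U_b,U_\tau\}$. The following hold for every initial assignment and every adversary.

(1) With uniform mistakes,
\[
\lnv\ge\frac{t-1}{1+2\rho+(t-1)/\delta},\qquad\text{and hence}\qquad\lpoa(\nv,U,G)\le1+3\rho .
\]

(2) With $\zeta$-mistakes,
\[
\lnv\ge\max\left\{\frac{t-1}{1+(2+\zeta)\rho+(t-1)/\delta},\ \ \frac{t/c(\rho)-1}{1+\zeta\rho+(t-1)/\delta}\right\}.
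\]
The bounds on $\lnv$, less $(n/M)\OPT$, hold for the average expected variety over the first $M$ rounds.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:monotone}, it suffices to bound the effect of the mistake on $\Psi$. For uniform mistakes put $\zeta=1$.

Let $(u,a,w)$ be fresh. Then $(a,w)$ is eligible. If it swaps, the agent arriving at $a$ is settled, and $(u,\tau(w))$ is newly counted by $\Psi$. As in Lemma~\ref{lem:round}, the expected number of new pairs is at least $2\Gamma'/n^2$ in case (1), and at least $2\Gamma/n^2$ in case (2).

For each pair $(u,i)$ now counted, fix a settled neighbor $v$ of $u$ of type $i$. The pair survives unless $v$ swaps with another type, or a neighbor of $v$ swaps with an agent of type $i$. The first event has probability at most $2(n-k)/n^2$. The second involves a pair that is not clean, so it has probability at most $2\zeta\Delta k/n^2$. Since $\Psi\le nx$, the expected number of lost pairs is at most
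\[
\frac{2x}t\,(t-1+\zeta\rho\delta).
\]

In case (1), Lemma~\ref{lem:three} now shows that the expected increase of $\Psi$ is at least
\[
\frac{2\delta}t\Big(t-1-\Big(1+2\rho+\frac{t-1}\delta\Big)x\Big).
\]
In case (2), Lemmas~\ref{lem:three} and~\ref{lem:key} show that it is at least each of
\[
\frac{2\delta}t\Big(t-1-\Big(1+(2+\zeta)\rho+\frac{t-1}\delta\Big)x\Big),
\qquad
\frac{2\delta}t\Big(\frac t{c(\rho)}-1-\Big(1+\zeta\rho+\frac{t-1}\delta\Big)x\Big).
\]
The coefficient of $-x$ is always at least $2(t-1)/t\ge1$, so Lemma~\ref{lem:drift} applies. Finally, in case (1), \eqref{eq:opt} gives $\lpoa\le1+2\rho+\Delta/\delta\le1+3\rho$.
\end{proof}

The constant $c(\rho)$ in (2) is again tight as $\zeta\to0$. On the graph of Theorem~\ref{thm:construction}, an adversary who permits only clean mistakes keeps a proper assignment proper.

Part (1) also covers the usual perturbed chain, in which a drawn eligible pair swaps regardless of utility with probability $\varepsilon$, and otherwise swaps only if both agents gain. Our lower bound on the increase of $\Psi$ is then multiplied by $\varepsilon$. In a stationary distribution the expected increase is zero. Hence the stationary expected variety satisfies the bound in (1) for every $\varepsilon\in(0,1]$.

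\subsection{The consent rule}

Under $U_\tau$, a clean swap can hurt one of its agents, so Theorem~\ref{thm:main} does not cover the consent rule. We show that its conclusion really fails there.

We use the following graphs. Let $m\ge2$ and $\delta\ge2m$ be even. The graph $H_m$ has vertex set $\mathbb Z_{m\delta}$. It has \emph{short} edges with differences $\pm1,\dots,\pm(m-1)$ and \emph{long} edges with differences
\[
\pm(m/2+jm),\qquad 1\le j\le\delta/2-m+1 .
\]
The positive differences listed are distinct and smaller than $m\delta/2$, so $H_m$ is $\delta$-regular. The \emph{periodic} assignment gives each residue class modulo $m$ its own type. It is proper, and every vertex sees all $m-1$ other types along short edges.

\begin{theorem}\label{thm:consent}
Consider the consent rule with $U_\tau$.

(1) On every $\delta$-regular graph, $\lnv\ge(24/t+32/\delta)^{-1/2}-1$ for every initial assignment and every $\beta\in[0,\infty]$. In particular, $\lpoa(\nv,U_\tau,G)\le15\sqrt t$ if $\delta\ge t\ge224$.

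(2) Let $t=q(q+1)$ with $q\ge3$, and let $\delta\ge t$ be even. Some connected $\delta$-regular graph has an assignment of variety at most $2\sqrt t$ that never changes when $\beta=\infty$. On this graph, $\lpoa(\nv,U_\tau,G)\ge\sqrt t/4$.
\end{theorem}

\begin{proof}
(1) Put $z=x+1$. The average of $|T(v)|$ is at most $z$, so at least $n/2$ vertices satisfy $1\le|T(v)|\le2z$. By the Cauchy--Schwarz inequality, at least $n^2/(8z)$ ordered pairs $(a,w)$ have $|T(a)|=|T(w)|$. Each extends to $\delta$ triples $(u,a,w)$ with $u\in N(a)$.

By Lemma~\ref{lem:three}, at most $3\delta n^2z/t$ of all $\delta n^2$ triples are not useful. So at least $\delta n^2(1/(8z)-3z/t)$ useful triples have $|T(a)|=|T(w)|$. For these, $p(a,w)\ge1/4$ by Lemma~\ref{lem:incentive}(2). By Lemma~\ref{lem:round}, the expected increase of $n\nv$ is at least
\[
f(z)=\frac\delta{16z}-\Big(\frac{3\delta}{2t}+2\Big)z .
\]
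The function $f$ is convex and strictly decreasing. Let $z_M$ be the average of $\E z$ over the first $M$ rounds. Summing over these rounds and using Jensen's inequality gives $f(z_M)\le n\OPT/M$. Thus $\liminf z_M$ is at least the root $(24/t+32/\delta)^{-1/2}$ of $f$. If $\delta\ge t\ge224$, then $\lnv\ge\sqrt{t/56}-1\ge\sqrt t/15$.

(2) Take $H_2,H_4,\dots,H_{2q}$ with periodic assignments on disjoint sets of types. This uses $q(q+1)=t$ types, each with $\delta$ agents. For each two consecutive graphs, delete a long edge $uv$ of the first and a long edge $u'v'$ of the second, and add $uu'$ and $vv'$. Choose the deleted edges to be vertex-disjoint. The result is connected and $\delta$-regular, and the assignment is proper. Every vertex of $H_m$ has $s(v)=|T(v)|\in\{m-1,m\}$, so the variety is at most $2q\le2\sqrt t$.

By Lemma~\ref{lem:proper}(1), only clean pairs can swap. A clean pair has its vertices in different graphs $H_m$ and $H_{m'}$, say with $m'\ge m+2$. The agent in $H_{m'}$ has utility at least $m+1$ and would obtain at most $m$, so it refuses. Hence the assignment never changes. Finally, $\OPT\ge(t-1)(1-1/e)\ge t/2$ by \eqref{eq:opt}.
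\end{proof}

On the same graph and under the same rule, difference-seeking agents have LPoA at most $9$ by Theorem~\ref{thm:main}.

\subsection{Evenness}

A neighborhood can contain every type and still be dominated by one of them. When every agent sees all other types there are no clean pairs, and the mechanism behind our upper bounds stops.

\begin{theorem}\label{thm:even}
(1) Let $t\ge4$ and $\delta\ge3t$ be even, and let $U\in\{U_\#,U_\tau\}$. Under each of our rules,
\[
\lpoa(\ev,U,H_t)\ge\frac{(\delta-2t)^2}{\delta+\delta^2/t}.
\]
This is at least $t/12$ and tends to $t$ as $\delta\to\infty$. For $U_\#$ under the log-linear or consent rule, the bound also holds for the stationary distribution in the limit $\beta\to\infty$.

(2) Consider the log-linear rule with an admissible $U$ on a $\delta$-regular graph, and let $t\ge2\delta+1$. Then
\[
\lpoa(\ev,U,G)\le\frac{t-1}{t-2\delta+1},\qquad\lnv\ge\delta\,\frac{t-3\delta}{t-2\delta+1}.
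\]
In particular, $\lpoa(\ev,U,G)\le3$ if $t\ge3\delta$.
\end{theorem}

\begin{proof}
Note that $\|\Pi_u\|_2^2$ is the number of ordered pairs of neighbors of $u$, not necessarily distinct, that have the same type.

(1) In a uniformly random assignment, two distinct vertices have the same type with probability at most $1/t$. So some assignment has $\sum_u\|\Pi_u\|_2^2\le n(\delta+\delta^2/t)$. In the periodic assignment all long edges at a vertex lead to one type, so $\|\Pi_u\|_2^2\ge(\delta-2t)^2$ for every $u$.

The periodic assignment has no clean pair, so it never changes when $\beta=\infty$. Every mistake in it strictly lowers the utilities of both agents, so the adversary can reverse the mistake by a move. This proves the bound for each rule. Since any $t$ consecutive vertices form a clique, every proper assignment is periodic. Lemma~\ref{lem:proper}(2) gives the last statement.

(2) Fix distinct vertices $v,v'$, and let $p_r$ be the probability that they have the same type in $L_r$. If their types differ, they become equal only if one of the two is drawn with a vertex of the other's type. This has probability at most $4/(nt)$.

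Suppose that their types agree. At most $(\delta+1)k$ vertices have a type in $S(v)$, and at most $\delta k$ vertices have a neighbor of type $\tau(v)$. So $v$ forms a clean pair with at least $(t-2\delta-1)k$ vertices, and the same holds for $v'$. Each of these pairs is drawn and swapped with probability at least $1/n^2$, and its swap makes the two types differ. Hence
\[
p_{r+1}-p_r\le\frac4{nt}(1-p_r)-\frac{2(t-2\delta-1)}{nt}\,p_r .
\]
Summing over $r$ shows that the time average of $p_r$ has limit superior at most $\pi=2/(t-2\delta+1)$.

The time average of $\E\|\Pi_u\|_2^2$ is therefore asymptotically at most $\delta+\delta(\delta-1)\pi$. Every assignment has $\ev\le1/(n\delta)$, so Jensen's inequality gives $\lpoa(\ev,U,G)\le1+(\delta-1)\pi$. Also, $\delta-s(u)$ is at most the number of unordered pairs of equal type in $N(u)\cup\{u\}$. Thus $\lnv\ge\delta-\binom{\delta+1}2\pi$. Substituting the value of $\pi$ gives both bounds.
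\end{proof}

\section{Cycles, cylinders, tori}\label{sec:special}

The cycles, cylinders and tori of \cite{LNOX} are regular of degree $2$, $3$ and $4$. For $t\ge3$ and large $n$, the price of anarchy for variety under $U_\tau$ on these graphs is asymptotically $\min\{t,\delta t/(t-1)\}$ \cite[Table 1]{LNOX}. It tends to $\delta$ as $t$ grows.

The long-run values tend to $1$. For uniform mistakes, Theorem~\ref{thm:mistakes}(1) and $\OPT\le\delta$ give $\lpoa(\nv,U_\tau,G)\le1+3\delta/(t-1)$. For the log-linear rule, Theorem~\ref{thm:even}(2) applies to both measures. Table~\ref{tab:low} lists the resulting bounds.

\begin{table}[ht]
\centering
\caption{Variety-seeking agents with $t>3\delta$. The first row is from \cite{LNOX}. The other rows are upper bounds.}\label{tab:low}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|l|c|c|c|}
\hline
 & Cycles & Cylinders & Tori\\ \hline
PoA for $\nv$, original game & $\frac{2t}{t-1}$ & $\frac{3t}{t-1}$ & $\frac{4t}{t-1}$\\ \hline
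LPoA for $\nv$, uniform mistakes & $\frac{t+5}{t-1}$ & $\frac{t+8}{t-1}$ & $\frac{t+11}{t-1}$\\ \hline
LPoA for $\nv$, log-linear rule & $\frac{t-3}{t-6}$ & $\frac{t-5}{t-9}$ & $\frac{t-7}{t-12}$\\ \hline
LPoA for $\ev$, log-linear rule & $\frac{t-1}{t-3}$ & $\frac{t-1}{t-5}$ & $\frac{t-1}{t-7}$\\ \hline
\end{tabular}
\end{table}

\section{Conclusions and Discussion}\label{sec:concl}

On regular graphs, variety and evenness have the same worst-case price of anarchy $t$, but they behave differently under perturbation. An assignment of low variety contains many clean swaps that increase variety, and under the log-linear rule this leaves an asymptotic loss of exactly $8/3$ in the worst case. An assignment of low evenness may contain no clean swap at all.

Three questions remain open. First, we have no matching lower bound for uniform mistakes, where our upper bound on regular graphs tends to $3$ as $\delta/t\to\infty$. Second, Theorem~\ref{thm:mistakes} does not cover $U_\#$, whose moves can unsettle other agents. Third, our lower bounds for $U_\tau$ under the log-linear and consent rules use $\beta=\infty$. For finite $\beta$ the same examples persist for $M$ rounds with probability at least $1-Me^{-\beta}$, but we have not proved that they describe the stationary distribution.

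\end{document}
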